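# The Memory Cost of Adaptive Thresholds in Quickest Change Detection With 1-Bit Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study quickest change detection from 1-bit measurements when the quantization threshold is set by a time-invariant, possibly randomized controller with $K$ states. The detector sees the bits and the states and is otherwise unrestricted. The unknown post-change parameter is a scalar in a compact interval, and the thresholds are bounded. Under smoothness and nondegeneracy conditions, we compare the best first-order delay with the delay for a known parameter. The worst-case ratio lies between $1+(C/V-o(1))/K$ and $1+(C+o(1))/K$, for explicit constants $C$ and $V$. The result covers both intervals and finite sets of thresholds. For Gaussian and Poisson models with a wide enough threshold range we show that $V=1$, so the constant $C$ is exact. It is governed by the largest slope of the log-odds of one bit, rather than by its Fisher information.

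## I. Introduction

A quickest change detection procedure must react to a change in distribution with small delay while keeping its average run length (ARL) to a false alarm above a level $\gamma$. To first order, the smallest delay is $\log\gamma$ divided by a Kullback-Leibler (KL) divergence [2], [3]. When a sensor reports only whether each sample exceeds a threshold, this divergence depends on the threshold. The best threshold depends in turn on the post-change parameter, which is usually unknown.

Xie and Cardone [1], building on controlled sensing [4], showed that the unknown parameter costs nothing to first order. Their AQuTe-CUSUM computes each threshold from the last $w$ bits and thresholds. They bound the resulting loss of KL divergence by $O(1/w)$ and let $w\to\infty$. The sensor's memory therefore grows without bound, although limited hardware is a main reason to use 1-bit measurements. Earlier work on sensor memory in change detection compares no memory with unlimited memory for known distributions [5], and the efficiency bounds for adaptive 1-bit estimation [6] count samples rather than states.

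Finite-state inference is surveyed in [12]. Exact results are known for two simple hypotheses [7] and for the corresponding two-armed bandit [8]. The closest work to ours concerns estimating the bias of a coin with $K$ states. There, squared error of order $1/K$ is achievable with randomization [9] and without it [11], and Leighton and Rivest [10] proved that this order is optimal. These bounds match up to constant factors, and all states observe the same coin. In our problem each state chooses its own coin through its threshold, and that choice also determines the detection rate.

In this work, we determine how well a $K$-state threshold controller can do, in the scalar models of Assumption 1. When the constant $C$ is positive, a register of $w$ bits can reduce the relative first-order excess delay to order $2^{-w}$, and no further. Only the controller's memory is counted. This is the relevant constraint for a sensor that receives no feedback from the detector.

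Our results are organized as follows.

1. Section II gives the model and defines $C$ and $V$.
2. Section III proves the lower bound (Theorem 1), which allows the controller to depend on $\gamma$. The main tool is Lemma 2: each state has a fixed budget of sensitivity to the parameter, to be shared over the whole parameter interval.
3. Section IV constructs controllers that attain the constant $C$ (Theorem 2). For an interval of thresholds that admits balanced pairs, it also gives deterministic controllers with an explicit constant.
4. Section V shows that the bounds match for the Gaussian and Poisson families of [1], with a compact parameter interval and a wide enough threshold range.

## II. Problem Setup and Preliminaries

The samples $X_t$ are independent. They have a known parameter $\theta_0$ for $t\le\kappa$ and an unknown parameter $\theta\in\Theta_1=[a,b]$ for $t>\kappa$, where $a<b$ and $\theta_0\notin\Theta_1$. The sensor uses a threshold $\tau_t\in\mathcal T$ and reports $B_t=1$ if $X_t\le\tau_t$ and $B_t=-1$ otherwise. Let $p_B(y;\theta,\tau)$ be the law of this bit, and set $q(\theta,\tau)=p_B(1;\theta,\tau)$ and

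$$
\mathsf{KL}(\theta,\tau)=\sum_{y=\pm1}p_B(y;\theta,\tau)\log\frac{p_B(y;\theta,\tau)}{p_B(y;\theta_0,\tau)},\qquad \mathsf{KL}_M(\theta)=\max_{\tau\in\mathcal T}\mathsf{KL}(\theta,\tau).
$$

A *$K$-state controller* consists of thresholds $\tau(1),\dots,\tau(K)\in\mathcal T$, a kernel $M(z'\mid z,y)$ and an initial state $Z_1$. It uses $\tau_t=\tau(Z_t)$ and draws $Z_{t+1}$ from $M(\cdot\mid Z_t,B_t)$. A detector is a stopping time $\mathsf T$ of the filtration $\mathscr F_t=\sigma(Z_1,B_1,\dots,B_t,Z_{t+1})$. If $M$ is deterministic, the states are functions of the bits and the pair is a joint procedure in the sense of [1].

Lorden's worst-case average detection delay is

$$
\mathrm{WADD}_\theta=\sup_{\kappa\ge0}\operatorname{ess\,sup}\mathsf E^\theta_\kappa[(\mathsf T-\kappa)^+\mid\mathscr F_\kappa].
$$

With unlimited memory, its optimal first-order value is $\log\gamma/\mathsf{KL}_M(\theta)$ [1]. We therefore study

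$$
\rho_K(\gamma)=\inf\ \sup_{\theta\in\Theta_1}\frac{\mathsf{KL}_M(\theta)\,\mathrm{WADD}_\theta}{\log\gamma},\tag{1}
$$

where the infimum is over controllers with at most $K$ states and detectors with $\mathsf E_\infty[\mathsf T]\ge\gamma$.

**Assumption 1.** For some $\delta>0$, we have $\delta\le q\le1-\delta$ on $(\Theta_1\cup\{\theta_0\})\times\mathcal T$. Also, $\partial_\theta q<0$ on $\Theta_1\times\mathcal T$, $\mathsf{KL}_M>0$ on $\Theta_1$, and one of the following holds.

- **(C)** $\mathcal T$ is a compact interval, $q$ is $C^3$ on $\Theta_1\times\mathcal T$, and $q(\theta_0,\cdot)$ is $C^3$. For each $\theta\in\Theta_1$, the maximizer $\tau^\star(\theta)$ of $\mathsf{KL}(\theta,\cdot)$ is unique and interior, and $H(\theta):=-\partial^2_{\tau\tau}\mathsf{KL}(\theta,\tau^\star(\theta))>0$.
- **(D)** $\mathcal T$ is finite, and each $q(\cdot,\tau)$ is real analytic on a neighborhood of $\Theta_1$.

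Case (C) essentially imposes conditions (A2)–(A6) of [1] at every $\theta\in\Theta_1$. In this case $\tau^\star$ is $C^2$ by the implicit function theorem, and we put

$$
\psi(\theta)=\frac{d\tau^\star}{d\theta}\sqrt{\frac{H(\theta)}{2\,\mathsf{KL}_M(\theta)}}.
$$

In case (D), analyticity gives points $a=\zeta_0<\dots<\zeta_{n+1}=b$ such that a single threshold is optimal on each $[\zeta_i,\zeta_{i+1}]$. For $1\le i\le n$, let $J_i\ge0$ be the jump of $(\log\mathsf{KL}_M)'$ at $\zeta_i$.

Define the log-odds of a bit, its slope, and the largest slope by

$$
\eta=\log\frac{1-q}{q},\qquad s(\theta,\tau)=\partial_\theta\eta(\theta,\tau)>0,\qquad s^\star(\theta)=\max_{\tau\in\mathcal T}s(\theta,\tau).
$$

With $\omega=\max_{x>0}x/(1+e^x)\approx0.278$, our main constant is

$$
C=\int_a^b\frac{\psi(\theta)^2}{s^\star(\theta)}\,d\theta\quad\text{in case (C)},\qquad\qquad C=\omega\sum_{i=1}^n\frac{J_i}{s^\star(\zeta_i)}\quad\text{in case (D)}.\tag{2}
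$$

The functions $\sigma_\tau=s(\cdot,\tau)/s^\star$ are uniformly Lipschitz and take values in $(0,1]$. Let

$$
V=\sup_{\tau}\frac12\Big(\sigma_\tau(a)+\sigma_\tau(b)+\int_a^b|\sigma_\tau'|\Big)=\sup_\tau\Big(\sigma_\tau(a)+\int_a^b(\sigma_\tau')^+\Big).\tag{3}
$$

Then $1\le V<\infty$. For instance, $V=1$ if every $\sigma_\tau$ is unimodal.

Under parameter $\theta$, the state is a Markov chain with kernel $P_\theta(z,z')=\sum_yp_B(y;\theta,\tau(z))M(z'\mid z,y)$. We call the controller *irreducible* if this chain is, a property that does not depend on $\theta$. Writing $\mu_\theta$ for the stationary law, we define the *loss* of such a controller by

$$
\ell(\theta)=\sum_z\mu_\theta(z)\,\Delta(\theta,\tau(z)),\qquad \Delta(\theta,\tau)=1-\frac{\mathsf{KL}(\theta,\tau)}{\mathsf{KL}_M(\theta)}.
$$

Its stationary KL rate is $I(\theta)=(1-\ell(\theta))\mathsf{KL}_M(\theta)$. By irreducibility, the Poisson equation

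$$
\mathsf{KL}(\theta,\tau(z))=I(\theta)+v_\theta(z)-(P_\theta v_\theta)(z)\tag{4}
$$

has a solution $v_\theta$ that is continuous in $\theta$. Below, $L=\log\gamma$, and $c$ denotes positive constants that may change from line to line. In Section III they depend only on the model.

## III. Lower Bound

We first relate delay to loss. A controller that depends on $\gamma$ may never reach stationarity before the alarm. We handle this by deleting its rare transitions and choosing the state at the change-point adversarially.

**Lemma 1 (Delay and Stationary Rate).** *Suppose Assumption 1 holds, $\gamma$ is large enough, and $K\le L$. Consider a procedure with at most $K$ states, ARL at least $\gamma$, and $\mathrm{WADD}_\theta\le L^2$ for all $\theta$. Then there is an irreducible controller with at most $K$ states whose rate satisfies*

$$
I(\theta)\,\mathrm{WADD}_\theta\ge L-cK\log L\qquad\text{for all }\theta\in\Theta_1 .
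$$

*Proof.* Put $m=\lceil L^3\rceil$, $\beta=L^{-6}$, $\alpha_0=2(m+K)/\gamma$ and $\alpha=\alpha_0(\delta\beta)^{-K}$. Then $L-cK\log L\le\log(1/\alpha)\le L$, so we may assume $\alpha<1$. A *history* of length $\kappa$ is an atom of $\mathscr F_\kappa$ of positive probability. It is *alive* if $\mathsf T>\kappa$ on it.

*Step 1. Histories with few false alarms.* As in [3], some alive history $\mathsf h_0$, of length $\kappa_0$, satisfies

$$
\mathsf P_\infty(\mathsf T\le\kappa_0+m+K\mid\mathsf h_0)\le\alpha_0 .
$$

Otherwise a geometric bound would give $\mathsf E_\infty[\mathsf T]\le(m+K)/\alpha_0<\gamma$.

Call $(z,z')$ an *edge* if $\max_yM(z'\mid z,y)\ge\beta$. Let $G$ be a closed communicating class of this graph that can be reached from the last state of $\mathsf h_0$. Each edge can be traversed with probability at least $\delta\beta$. Hence, for every $z\in G$, we can extend $\mathsf h_0$ by fewer than $K$ steps to a history $\mathsf h_z$, of length $\kappa_z$, that ends in $z$ and satisfies

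$$
\mathsf P_\infty(\mathsf T\le\kappa_z+m\mid\mathsf h_z)\le\alpha .\tag{5}
$$

Since $\alpha<1$, this history is alive.

Define a controller on $G$ by staying in place whenever the original controller makes a transition that is not an edge. It is irreducible and does not depend on $\theta$. Let $I$, $P_\theta$ and $v_\theta$ refer to it.

*Step 2. The worst state.* Fix $\theta$ and let $z$ minimize $v_\theta$ over $G$. Run the original procedure conditionally on $\mathsf h_z$, with the change at $\kappa_z$, and count time from $\kappa_z$. Let $\mathsf N_0$ be the first $t$ for which $(Z_t,Z_{t+1})$ is not an edge, and let $\mathsf N=\min(\mathsf T,\mathsf N_0,m)$.

Put $\tilde Z_{t+1}=Z_{t+1}$ if $(Z_t,Z_{t+1})$ is an edge, and $\tilde Z_{t+1}=Z_t$ otherwise. On $\{t\le\mathsf N\}$, the conditional mean of $v_\theta(\tilde Z_{t+1})$ given $\mathscr F_{t-1}$ is $(P_\theta v_\theta)(Z_t)$. Summing (4) and telescoping gives

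$$
\mathsf E^\theta\sum_{t=1}^{\mathsf N}\mathsf{KL}(\theta,\tau_t)=I(\theta)\mathsf E^\theta[\mathsf N]+v_\theta(z)-\mathsf E^\theta v_\theta(\tilde Z_{\mathsf N+1})\le I(\theta)\,\mathrm{WADD}_\theta .
$$

The left side is the KL divergence between the post-change and pre-change laws on $\mathscr F_{\mathsf N}$. The event $\{\mathsf T=\mathsf N\}$ has pre-change probability at most $\alpha$ by (5). Its post-change probability is at least $1-L^2/m-mK\beta\ge1-2/L$. By data processing, the divergence is at least $(1-2/L)\log(1/\alpha)-\log2\ge\log(1/\alpha)-3$. ∎

The next lemma uses the Markov chain tree theorem [10]. It states that, for a finite irreducible chain, the stationary probability of $z$ is proportional to the sum, over spanning trees directed toward $z$, of the product of the transition probabilities on the tree. This theorem underlies the lower bound in [10] and the pointwise sensitivity bounds in [14]. To obtain a sharp constant, we integrate the sensitivity over $\theta$.

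**Lemma 2 (Sensitivity Budget).** *Under Assumption 1, for every irreducible $K$-state controller there are weights $A(z,Y)\ge0$, $Y\in\{0,1\}^K$, independent of $\theta$, such that $\mu_\theta$ is the first marginal of*

$$
Q_\theta(z,Y)\propto A(z,Y)\exp\Big(\sum_{j=1}^KY_j\,\eta(\theta,\tau(j))\Big).\tag{6}
$$

*Moreover, $W_\theta=\sum_jY_j\,s(\theta,\tau(j))$ satisfies*

$$
\int_a^b\frac{\operatorname{Var}_{Q_\theta}(W_\theta)}{s^\star(\theta)}\,d\theta\le VK.\tag{7}
$$

*Proof.* Write $q_j$ and $\eta_j$ for the values at $(\theta,\tau(j))$. We have

$$
P_\theta(j,j')=q_j\big[M(j'\mid j,1)+e^{\eta_j}M(j'\mid j,-1)\big],\qquad 1=q_z(1+e^{\eta_z}).
$$

A tree directed toward $z$ has exactly one edge leaving each $j\ne z$. Multiply its weight by the second identity, expand the product, and cancel the common factor $\prod_jq_j$. This proves (6).

Differentiating (6) shows that, for any $f(z,Y)$ not depending on $\theta$,

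$$
\frac{d}{d\theta}\mathsf E_{Q_\theta}f=\operatorname{Cov}_{Q_\theta}(f,W_\theta).\tag{8}
$$

Let $m_j(\theta)=\mathsf E_{Q_\theta}Y_j-\frac12$, so that $|m_j|\le\frac12$. By (8), $\operatorname{Var}_{Q_\theta}(W_\theta)=\sum_js(\theta,\tau(j))\,m_j'(\theta)$. The left side of (7) therefore equals

$$
\sum_j\int_a^b\sigma_{\tau(j)}m_j'=\sum_j\Big(\big[\sigma_{\tau(j)}m_j\big]_a^b-\int_a^b\sigma_{\tau(j)}'m_j\Big).
$$

By (3), each term is at most $V$. ∎

**Theorem 1 (Lower Bound).** *Under Assumption 1, there are constants $c,\gamma_0$ and a sequence $\epsilon_K\to0$, depending only on the model, such that for all $\gamma\ge\gamma_0$ and $K\le\log\gamma$,*

$$
\rho_K(\gamma)\ge1+\frac{C/V-\epsilon_K}{K}-cK\,\frac{\log\log\gamma}{\log\gamma}.
$$

*Proof.* *Step 1. Reduction to the loss.* Let $\lambda_K\in[0,1]$ be the infimum of $\max_\theta\ell(\theta)$ over irreducible controllers with at most $K$ states. Consider a procedure for which the supremum in (1) equals $\rho$.

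If $\mathrm{WADD}_\theta>L^2$ for some $\theta$, then $\rho\ge2\ge1+\lambda_K$ for large $\gamma$. Otherwise, Lemma 1 at the parameter of largest loss gives $(1-\lambda_K)\rho\ge1-cK\log L/L$. Multiplying by $1+\lambda_K$ yields $\rho\ge1+\lambda_K-2cK\log L/L$. It remains to show that

$$
\liminf_{K\to\infty}K\lambda_K\ge C/V.\tag{9}
$$

*Step 2. Case (C).* Taylor's formula with integral remainder gives $\Delta(\theta,\tau)=(\tau-\tau^\star(\theta))^2\,\Gamma(\theta,\tau)$, where $\Gamma$ is $C^1$ and $\Gamma(\theta,\tau^\star(\theta))=H/(2\mathsf{KL}_M)$. By (C) and compactness, $\Gamma$ is bounded away from zero. Thus $e=(\tau-\tau^\star)\sqrt\Gamma$ is $C^1$, and uniformly

$$
e^2=\Delta,\qquad \partial_\theta e=-\psi(\theta)+O(|e|).
$$

Take an irreducible controller with at most $K$ states and maximal loss $\lambda$. We integrate by parts, as in the proof of the van Trees inequality [15]. For a $C^1$ function $g$ with $g(a)=g(b)=0$, (8) gives

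$$
0=\int_a^b\frac{d}{d\theta}\big[g\,\mathsf E_{Q_\theta}e(\theta,\tau(Z))\big]d\theta=\int_a^b\big[g'\,\mathsf Ee+g\,\mathsf E\,\partial_\theta e+g\operatorname{Cov}(e,W_\theta)\big]d\theta .
$$

Since $\mathsf Ee^2\le\lambda$, the Cauchy-Schwarz inequality and (7) imply

$$
\int g\psi\le\sqrt\lambda\Big(c_g+\int|g|\sqrt{\operatorname{Var}W_\theta}\Big)\le\sqrt\lambda\Big(c_g+\Big(VK\int g^2s^\star\Big)^{1/2}\Big),
$$

where $c_g$ depends only on $g$ and the model. Hence, for $g\not\equiv0$,

$$
\liminf_{K\to\infty} K\lambda_K\ge\frac{(\int g\psi)^2}{V\int g^2s^\star}.
$$

Letting $g\to\psi/s^\star$ in $L^2[a,b]$ proves (9).

*Step 3. Case (D).* Take irreducible controllers with at most $K$ states, along a sequence $K\to\infty$, such that $K\max_\theta\ell(\theta)\to\bar\lambda<\infty$. We show that $\bar\lambda\ge C/V$.

Fix $i$ with $J_i>0$. Among the thresholds optimal at $\zeta_i$, the values of $\partial_\theta\mathsf{KL}(\zeta_i,\tau)/\mathsf{KL}_M(\zeta_i)$ range from the left to the right derivative of $\log\mathsf{KL}_M$. Map this range increasingly and affinely onto $[0,1]$, and call the resulting value $f(\tau)$. Set $f=0$ for all other thresholds. For fixed $x>0$,

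$$
K\Delta(\zeta_i+x/K,\tau)\ge J_ix(1-f(\tau))-o(1),\qquad K\Delta(\zeta_i-x/K,\tau)\ge J_ixf(\tau)-o(1).\tag{10}
$$

The variable $U=W_{\zeta_i}/K$ is uniformly bounded. Along a subsequence, the law of $(U,f(\tau(Z)))$ under $Q_{\zeta_i}$ converges to a law $\nu$. By (6), the density of $Q_{\zeta_i+x/K}$ with respect to $Q_{\zeta_i}$ is proportional to $\exp(xU+O(x^2/K))$. So under $Q_{\zeta_i+x/K}$ the same pair converges in law to $\nu_x$, where $d\nu_x\propto e^{xU}d\nu$. We write $\nu_x[\cdot]$ for expectation.

Let $d_i$ be the diameter of the support of $U$ under $\nu$. For $x>0$,

$$
\nu_x[f]\;\nu_{-x}[1-f]\le e^{2xd_i}\,\nu_x[1-f]\;\nu_{-x}[f].
$$

If $p=\max(\nu_x[1-f],\nu_{-x}[f])$, this gives $(1-p)^2\le e^{2xd_i}p^2$, that is, $p\ge1/(1+e^{xd_i})$. By (10), $\bar\lambda\ge J_ix/(1+e^{xd_i})$ for every $x>0$. Therefore

$$
\bar\lambda\,d_i\ge\omega J_i.\tag{11}
$$

Next, $W_{\zeta_i+x/K}/K=U+O(|x|/K)$. For fixed $x_0>0$, bounded convergence gives

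$$
\frac1K\int_{\zeta_i-x_0/K}^{\zeta_i+x_0/K}\operatorname{Var}_{Q_\theta}(W_\theta)\,d\theta\to\int_{-x_0}^{x_0}\operatorname{Var}_{\nu_x}(U)\,dx=\nu_{x_0}[U]-\nu_{-x_0}[U].
$$

The right side tends to $d_i$ as $x_0\to\infty$. Use one subsequence for all $i$ with $J_i>0$. The integration intervals are eventually disjoint, so (7) gives $\sum_id_i/s^\star(\zeta_i)\le V$. Together with (11), this yields $C\le\bar\lambda V$. ∎

The last term in Theorem 1 is $o(1/K)$ whenever $K^2\log\log\gamma=o(\log\gamma)$. The bound therefore also applies to memories that grow with $\gamma$ in this range.

## IV. Proposed Method

The detector is a standard bank of CUSUM statistics. Take $n_\gamma=\lceil L\rceil$ equally spaced points $u\in\Theta_1$ and set $\mathsf S_0^u=0$ and

$$
\mathsf S_t^u=(\mathsf S^u_{t-1})^++\log\frac{p_B(B_t;u,\tau_t)}{p_B(B_t;\theta_0,\tau_t)},\qquad \mathsf T=\inf\{t:\max_u\mathsf S_t^u\ge\log(n_\gamma\gamma)\}.
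$$

**Lemma 3 (ARL and WADD).** *Suppose Assumption 1 holds, and fix an irreducible controller with maximal loss $\lambda<1$. Then $\mathsf E_\infty[\mathsf T]\ge\gamma$ and, as $\gamma\to\infty$,*

$$
\sup_\theta\mathsf{KL}_M(\theta)\,\mathrm{WADD}_\theta\le\frac{\log\gamma}{1-\lambda}(1+o(1)).
$$

*Proof.* The sum of the $n_\gamma$ corresponding Shiryaev-Roberts statistics dominates $\max_ue^{\mathsf S_t^u}$ for $t\ge1$. After subtracting $n_\gamma t$, it is a zero-mean $\mathsf P_\infty$-martingale. Optional stopping gives $\mathsf E_\infty[\mathsf T\wedge t]\ge\gamma\,\mathsf P_\infty(\mathsf T\le t)$, which implies the ARL bound.

Let $u$ be the grid point nearest to $\theta$. After the change, $\mathsf S_t^u$ is at least the sum of the log-likelihood ratios since $\kappa$. These are bounded, and their conditional means are at least $\mathsf{KL}(\theta,\tau_t)-c/n_\gamma^2$. Let $\mathsf N$ be the time this sum takes to reach $\log(n_\gamma\gamma)$. By (4) and optional stopping,

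$$
(I(\theta)-c/n_\gamma^2)\,\mathsf E^\theta_\kappa[\mathsf N\wedge t\mid\mathscr F_\kappa]\le\log(n_\gamma\gamma)+c+2\max_{\theta,z}|v_\theta(z)|.
$$

Now let $t\to\infty$, and use $(\mathsf T-\kappa)^+\le\mathsf N$ and $I\ge(1-\lambda)\mathsf{KL}_M$. ∎

We next describe the controller for case (C). Almost all its states form a ladder that locates $\theta$, in the manner of an up-and-down design [16]. Almost all its time is spent in a few *stations*, which use thresholds suited to detection. The use of long holding times comes from [7], [8], and nested chains with run counters appear in [11].

Choose probing thresholds $\tau^{(1)}(\theta),\tau^{(2)}(\theta)\in\mathcal T$ such that

$$
\bar s(\theta)=\tfrac12\big[s(\theta,\tau^{(1)}(\theta))+s(\theta,\tau^{(2)}(\theta))\big]
$$

is continuous. Call them *balanced* if $q(\theta,\tau^{(1)}(\theta))+q(\theta,\tau^{(2)}(\theta))=1$ for all $\theta$. Let $k$ be a continuous positive probability density on $\Theta_1$, and define $\vartheta_0,\dots,\vartheta_N$ by $\int_a^{\vartheta_j}k=j/N$.

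The ladder has sites $1,\dots,2N$. Sites $2j-1$ and $2j$ form cell $j$ and use thresholds $\tau^{(1)}(\vartheta_j)$ and $\tau^{(2)}(\vartheta_j)$. There is a station for each multiple $j$ of $\lfloor N^{1/4}\rfloor$ with $0<j<N$. Each station has $r=\lceil3\log N/|\log(1-\delta)|\rceil$ states, so the total number of states is $2N(1+o(1))$.

> **Algorithm 1: Ladder controller**
>
> 1. At site $i$ of cell $j$, observe a bit with the site's threshold $\tau$. Propose site $i+1$ if the bit is $-1$, and site $i-1$ otherwise.
> 2. Reject proposals that leave the ladder. Otherwise, accept an upward move with probability $q(\vartheta_j,\tau)$ and a downward move with probability $1-q(\vartheta_j,\tau)$. If the probing thresholds are balanced, replace both probabilities by $1$.
> 3. If the accepted move is $2j\to2j+1$ and station $j$ exists, enter that station first.
> 4. In station $j$, use threshold $\tau^\star(\vartheta_j)$ and count consecutive bits equal to $1$. When the count reaches $r$, move to site $2j+1$.

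This controller is irreducible. With balanced thresholds it is also deterministic.

**Theorem 2 (Achievability).** *Under Assumption 1, as $K\to\infty$,*

$$
\limsup_{\gamma\to\infty}\rho_K(\gamma)\le1+\frac{C+o(1)}{K}.\tag{12}
$$

*In particular, if $V=1$, then the lower and upper limits of $\rho_K(\gamma)$ as $\gamma\to\infty$ both equal $1+(C+o(1))/K$. In case (C), if balanced probing thresholds exist, deterministic controllers attain (12) with $C$ replaced by $\int_a^b\psi^2/\bar s$.*

*Proof.* By Lemma 3 and Theorem 1, it suffices to bound the maximal loss. We use the following consequence of detailed balance. In a birth-death chain with up and down probabilities $p_i^+$ and $p_i^-$, where moves off the ends are rejected, put $f_i=\prod_{i'\le i}p^+_{i'}/p^-_{i'}$. Up to a common factor, site $i$ has stationary mass $f_i/p_i^+=f_{i-1}/p_i^-$, and the rate of moves $i\to i+1$ is $f_i$.

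*Step 1. Stationary law in case (C).* Watched only on the sites, the controller is such a chain, with $p_i^\pm\ge\delta^2$. Put $F_j=f_{2j}$. In both versions of the algorithm,

$$
\log\frac{F_j}{F_{j-1}}=\sum_{l=1}^2\big[\eta(\theta,\tau^{(l)}(\vartheta_j))-\eta(\vartheta_j,\tau^{(l)}(\vartheta_j))\big].\tag{13}
$$

The subtracted terms come from the acceptance probabilities. In the balanced version they sum to zero.

The right side of (13) has the sign of $\theta-\vartheta_j$ and absolute value at least $|\theta-\vartheta_j|/c$. As $\vartheta_j\to\theta$, it equals $(2\bar s(\theta)+o(1))(\theta-\vartheta_j)$. The grid spacing is $(1+o(1))/(Nk(\vartheta_j))$. Let $x_j=\sqrt N(\vartheta_j-\theta)$ and $F_*=\max_jF_j$. Summing (13) from the maximizing index gives, uniformly in $\theta$,

$$
\frac{F_j}{F_*}\le c\,e^{-x_j^2/c}\ \ \text{for all }j,\qquad \frac{F_j}{F_*}=e^{-k(\theta)\bar s(\theta)x_j^2}+o(1)\ \ \text{for bounded }x_j.\tag{14}
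$$

The mean holding time in station $j$ is $D_j=\sum_{l=1}^rq(\theta,\tau^\star(\vartheta_j))^{-l}$, so its unnormalized mass is $F_jD_j$. Let $D_*\ge N^3$ be the same sum with $\tau^\star(\theta)$ in place of $\tau^\star(\vartheta_j)$. Then $|\log(D_j/D_*)|\le cr|x_j|/\sqrt N$. Since $r/\sqrt N\to0$, both estimates in (14) also hold for $F_jD_j/(F_*D_*)$.

Some station has $|x_j|=O(N^{-1/4})$ and hence mass at least $(1-o(1))N^3F_*$. The sites have total mass at most $2NF_*/\delta^2$. They therefore contribute $O(N^{-2})$ to the loss.

*Step 2. Loss in case (C).* Let $\theta_N$ maximize the loss. Pass to any subsequence on which $\theta_N\to\theta$ and on which $\sqrt N(a-\theta_N)$ and $\sqrt N(b-\theta_N)$ converge in the extended reals. The limiting interval contains $0$ and is unbounded on at least one side.

The points $x_j$ of the stations have spacing of order $N^{-1/4}$, and the spacing is asymptotically uniform on bounded sets. By (14) and convergence of Riemann sums, the law of $x_j$ over the stations converges, together with its second moment, to $\mathcal N\big(0,1/(2k(\theta)\bar s(\theta))\big)$ conditioned on that interval. This conditioning does not increase the second moment. Indeed, for the standard normal density $\varphi$ and $u,u'\ge0$,

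$$
\int_{-u}^{u'}x^2\varphi(x)\,dx=\int_{-u}^{u'}\varphi(x)\,dx-u\varphi(u)-u'\varphi(u').
$$

Finally, $N\Delta(\theta_N,\tau^\star(\vartheta_j))$ is at most $cx_j^2$, and it equals $\psi(\theta)^2x_j^2+o(1)$ for bounded $x_j$. Hence

$$
\limsup_{N\to\infty}\,2N\max_\theta\ell(\theta)\le\max_\theta\frac{\psi(\theta)^2}{k(\theta)\bar s(\theta)}.
$$

For $k\propto\psi^2/\bar s+\epsilon$, the right side is at most $\int\psi^2/\bar s+\epsilon(b-a)$. Take the largest $N$ that fits in $K$ states and let $\epsilon\downarrow0$. This proves the deterministic claim. Choosing both probing thresholds to maximize $s(\theta,\cdot)$ gives $\bar s=s^\star$ and proves (12).

*Step 3. Case (D).* If $n=0$, one state has zero loss. Otherwise, use a birth-death chain with single-state stations $0,\dots,n$. Station $i$ uses a threshold optimal on $[\zeta_i,\zeta_{i+1}]$ and moves in each direction with probability $\xi$, whatever the bit. Between stations $i-1$ and $i$, place $k_i$ sites whose threshold $\tau^{[i]}$ maximizes $s(\zeta_i,\cdot)$. These sites follow the randomized version of lines 1–2 of Algorithm 1, with $\zeta_i$ in place of $\vartheta_j$. Divide $K-n-1$ sites among the groups in proportion to $J_i/s^\star(\zeta_i)+\epsilon$, rounding down.

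As $\xi\downarrow0$, the stationary law concentrates on the stations, uniformly in $\theta$, with weights satisfying

$$
\frac{F_i}{F_{i-1}}=\exp\Big(k_i\int_{\zeta_i}^\theta s(u,\tau^{[i]})\,du\Big).
$$

Let $\theta=\zeta_i+x$ lie in the left half of $[\zeta_i,\zeta_{i+1}]$; the right half is symmetric. Station $i$ has zero loss. All stations other than $i-1$ and $i$ have probability exponentially small in $K$. If $i\ge1$, station $i-1$ contributes $o(1/K)$ when $x>K^{-2/3}$. When $x\le K^{-2/3}$, it contributes at most

$$
\frac{J_ix+O(x^2)}{1+\exp(k_is^\star(\zeta_i)x+o(1))}\le\frac{\omega J_i}{k_is^\star(\zeta_i)}+o(1/K)\le\frac{C+\omega n\epsilon+o(1)}{K}.
$$

Choose $\xi$ small enough for each $K$, and then let $\epsilon\downarrow0$. ∎

*Remark 1.* In case (C), the thresholds of Algorithm 1 can be made distinct by a perturbation that changes the loss arbitrarily little. The threshold then identifies the state, so the rule for $\tau_{t+1}$ uses only $(\tau_t,B_t)$. Thus a window of length one and $K$ threshold levels suffice for (12).

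*Remark 2.* Theorem 2 lets $\gamma\to\infty$ first. The stations hold for a long time, so a large $K$ may require a very large $\gamma$ before the gain appears.

## V. Examples

We verify Assumption 1 and $V=1$ for the two families considered in [1].

### A. Gaussian Distribution $X_t\sim\mathcal N(\theta,1)$

Let $\Phi$ be the standard normal distribution function, and put $S(x)=\varphi(x)/(\Phi(x)\Phi(-x))$.

**Proposition 1.** *Let $\theta_0=0<a$ and $\mathcal T=[-R,R]$ with $R\ge2b+2$. Then Assumption 1 holds with (C), $V=1$, and the exact constant is*

$$
C=\int_a^b\frac{\psi(\theta)^2}{S(R+\theta)}\,d\theta>0,
$$

*where $\psi$ does not depend on $R$. Deterministic controllers attain a constant no larger than $C(R+b)/(R-b)$.*

*Proof.* The hazard rate $h(x)=\varphi(x)/\Phi(-x)$ is convex and satisfies $h(x)>x$ and $0<h'<1$ [17]. So $S(x)=h(x)+h(-x)$ is even, convex and 1-Lipschitz, with $S(x)>|x|$ and $S(0)<2$. Here $s(\theta,\tau)=S(\tau-\theta)$ and $s^\star(\theta)=S(R+\theta)$. In Assumption 1, only the conditions on $\tau^\star$ need proof.

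*Step 1. The optimal threshold.* Put

$$
\Lambda_-=\frac{\Phi(\tau-\theta)}{\Phi(\tau)}<1,\qquad\Lambda_+=\frac{\Phi(\theta-\tau)}{\Phi(-\tau)}>1,\qquad\Lambda_0=e^{\theta\tau-\theta^2/2}.
$$

Differentiation gives

$$
\partial_\tau\mathsf{KL}=\varphi(\tau)\Lambda_0\log\frac{\Lambda_+}{\Lambda_-}\cdot(m(\tau)-1),\qquad m(\tau)=\int_0^1\Big(\frac{\Lambda_+}{\Lambda_0}\Big)^u\Big(\frac{\Lambda_-}{\Lambda_0}\Big)^{1-u}du .
$$

The $\tau$-derivatives of $\log(\Lambda_\pm/\Lambda_0)$ are $h(\tau)-h(\tau-\theta)-\theta$ and $h(\theta-\tau)-h(-\tau)-\theta$. Both are negative, so $m'<0$.

At $\tau=\theta/2$ we have $\Lambda_0=\Lambda_+\Lambda_-=1$, so $m>1$. At $\tau=\theta+y$ with $y=\theta+1$,

$$
\frac{\Lambda_+}{\Lambda_0}=\frac{h(\theta+y)}{h(y)}\le1+\frac\theta y,\qquad\frac{\Lambda_-}{\Lambda_0}\le e^{-\theta y}\le\frac1{1+\theta y}.
$$

These bounds sum to less than $2$ because $y^2>1+\theta y$. The arithmetic-geometric mean inequality then gives $m<1$.

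Hence the maximizer is unique and nondegenerate, and $\theta/2<\tau^\star(\theta)<2\theta+1<R$. The maximizer over $\mathbb R$ is analytic and unbounded on $(0,\infty)$, so it is not constant on $[a,b]$. Thus $C>0$.

*Step 2. $V=1$.* Extend $\sigma_\tau(\theta)=S(\tau-\theta)/S(R+\theta)$ to $[0,b]$. By (3), it suffices to show that $\sigma_\tau(0)+\int_0^b(\sigma_\tau')^+\le1$.

For $\tau\ge0$, the function $\sigma_\tau$ decreases on $\theta\le\tau$, and $\sigma_\tau'\le1/S(R)$ elsewhere. The sum is therefore at most $(S(\tau)+(b-\tau)^+)/S(R)$. This is at most $1$, since for $\tau<b$ the numerator is at most $S(0)+b<R$.

For $\tau<0$, write

$$
1-\sigma_\tau(\theta)=\frac{S(R+\theta)-S(|\tau|+\theta)}{S(R+\theta)}.
$$

The numerator is nondecreasing in $\theta$ and at most $R-|\tau|$. Hence

$$
\int_0^b(\sigma_\tau')^+\le(R-|\tau|)\Big(\frac1{S(R)}-\frac1{S(R+b)}\Big)\le\frac{(R-|\tau|)\,b}{R\,S(R)}.
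$$

By convexity, $1-\sigma_\tau(0)\ge(R-|\tau|)(S(R)-S(0))/(R\,S(R))$. Since $S(R)-S(0)\ge b$, the claim follows.

*Step 3. Deterministic controllers.* The thresholds $R$ and $2\theta-R$ are balanced, with $\bar s=S(R-\theta)$. Moreover, $S(R+\theta)/S(R-\theta)\le1+2\theta/(R-\theta)\le(R+b)/(R-b)$. ∎

The optimal ladder thus probes at the edge of the threshold range, far from the threshold $\tau=\theta$ that maximizes the Fisher information of a bit [6]. Widening the range leaves $\mathsf{KL}_M$ unchanged, but it reduces $C$ at rate $1/R$.

*Remark 3.* The bound on the thresholds is essential for the order $1/K$. Use the chain of Step 3 of Theorem 2 with $\lfloor(K-1)/2\rfloor$ equally spaced points $\zeta_i$, station thresholds $\tau^\star(\zeta_i)$, and one site with threshold $-R$ between consecutive stations. As $\xi\downarrow0$ and then $R\to\infty$, the stationary mass concentrates on stations within $O(1/K)$ of $\theta$, so the loss is $O(K^{-2})$. Hellman [13] found the analogous effect for unquantized Gaussian samples.

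### B. Poisson Distribution $X_t\sim\mathsf{Poi}(\theta)$

**Proposition 2.** *Let $\theta_0,a>0$ and $\mathcal T=\{0,1,\dots,R\}$. Then Assumption 1 holds with (D). For all sufficiently large $R$, we have $s^\star=s(\cdot,R)$ and $V=1$, so the exact constant is $C=\omega\sum_iJ_i/s(\zeta_i,R)$.*

*Proof.* Assumption 1 follows from analyticity and $\partial_\theta q(\theta,\tau)=-e^{-\theta}\theta^\tau/\tau!$. Put $g_\tau(\theta)=\theta\,s(\theta,\tau)$. Differentiating in the natural parameter gives

$$
g_\tau=\mathsf E[X\mid X>\tau]-\mathsf E[X\mid X\le\tau],\qquad\theta g_\tau'=\operatorname{Var}(X\mid X>\tau)-\operatorname{Var}(X\mid X\le\tau).
$$

Beyond $\tau$, successive Poisson probabilities have ratio at most $b/(\tau+2)$. So as $\tau\to\infty$, uniformly on $\Theta_1$,

$$
g_\tau=\tau+1-\theta+o(1),\qquad g_\tau'=-1+o(1).
$$

Let $R\to\infty$. For $R/2\le\tau<R$, the difference $g_R-g_\tau$ is at least $1-o(1)$ and has derivative $o(1)$. For $\tau<R/2$, it is at least $R/2-O(1)$ and has derivative $O(1)$. Thus $s^\star=s(\cdot,R)$. Moreover, $f=1-\sigma_\tau=(g_R-g_\tau)/g_R$ satisfies $|f'|\le o(1)f$, uniformly in $\theta$ and $\tau<R$. For large $R$, this gives $\int_a^b|f'|\le f(a)$, and (3) yields $V=1$. ∎

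This constant is positive exactly when $\mathsf{KL}_M$ has a corner in $(a,b)$.

## VI. Conclusion and Discussion

We bounded the delay cost of adapting a 1-bit threshold with $K$ states, for regular scalar models with bounded thresholds. For randomized controllers, the first-order relative cost is $(C+o(1))/K$ when $V=1$, and it is determined within the factor $V$ otherwise. Three questions remain open: (i) the exact constant when $V>1$; (ii) the exact constant for deterministic controllers, which in the Gaussian model we determine within the factor $(R+b)/(R-b)$; and (iii) the cost for vector parameters, where one threshold does not identify the post-change distribution.

## References

[1] L. Xie and M. Cardone, "Quickest change detection in parametric models with 1-bit measurements," arXiv:2608.18391, 2026.

[2] G. Lorden, "Procedures for reacting to a change in distribution," *Ann. Math. Statist.*, vol. 42, 1971.

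[3] T. L. Lai, "Information bounds and quick detection of parameter changes in stochastic systems," *IEEE Trans. Inf. Theory*, vol. 44, 1998.

[4] V. V. Veeravalli, G. Fellouris, and G. V. Moustakides, "Quickest change detection with controlled sensing," *IEEE J. Sel. Areas Inf. Theory*, 2024; arXiv:2310.17223.

[5] Y. Mei, "Information bounds and quickest change detection in decentralized decision systems," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[6] A. Kipnis and J. C. Duchi, "Mean estimation from one-bit measurements," *IEEE Trans. Inf. Theory*, vol. 68, 2022; arXiv:1901.03403.

[7] M. E. Hellman and T. M. Cover, "Learning with finite memory," *Ann. Math. Statist.*, vol. 41, 1970.

[8] T. M. Cover and M. E. Hellman, "The two-armed-bandit problem with time-invariant finite memory," *IEEE Trans. Inf. Theory*, vol. 16, 1970.

[9] F. J. Samaniego, "Estimating a binomial parameter with finite memory," *IEEE Trans. Inf. Theory*, vol. 19, 1973.

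[10] F. T. Leighton and R. L. Rivest, "Estimating a probability using finite memory," *IEEE Trans. Inf. Theory*, vol. 32, 1986.

[11] T. Berg, O. Ordentlich, and O. Shayevitz, "Deterministic finite-memory bias estimation," in *Proc. COLT*, 2021; arXiv:2206.09390.

[12] T. Berg, O. Ordentlich, and O. Shayevitz, "Statistical inference with limited memory: A survey," arXiv:2312.15225.

[13] M. E. Hellman, "Finite-memory algorithms for estimating the mean of a Gaussian distribution," *IEEE Trans. Inf. Theory*, vol. 20, 1974.

[14] J. A. Owen and J. M. Horowitz, "Size limits the sensitivity of kinetic schemes," *Nature Commun.*, vol. 14, 2023.

[15] R. D. Gill and B. Y. Levit, "Applications of the van Trees inequality: A Bayesian Cramér-Rao bound," *Bernoulli*, vol. 1, 1995.

[16] W. J. Dixon and A. M. Mood, "A method for obtaining and analyzing sensitivity data," *J. Amer. Statist. Assoc.*, vol. 43, 1948.

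[17] M. R. Sampford, "Some inequalities on Mill's ratio and related functions," *Ann. Math. Statist.*, vol. 24, 1953.
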